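# A short proof of the asymptotic normality of the integrated square error in the convolution model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of Butucea's central limit theorem for the integrated square error of the sinc-kernel deconvolution estimator. The unknown density and the noise density are square integrable. The characteristic function of the noise has no zero and its modulus is equivalent to $|u|^{-s}$ at infinity. The bandwidth satisfies $h\to0$ and $nh\to\infty$. The proof uses Plancherel's formula, one variance identity and one Taylor expansion. It needs no limit theorem for martingales or U-statistics and no smoothness of the unknown density. When the modulus is equivalent to $\exp(-\gamma|u|^s)$, the same method gives a normal limit if $s<1$, $h\to0$ and $nh^{1-s}\to\infty$. For $s\ge1$, the normal limit announced in the original paper fails.

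*MSC:* 62G07, 62G20, 60F05

*Keywords:* deconvolution, integrated square error, central limit theorem, Stein–Tikhomirov method

## 1 Introduction

Suppose that we observe
$$Y_j=X_j+e_j,\qquad j=1,\dots,n,$$
where all the $X_j$ and $e_j$ are independent, the $X_j$ have an unknown density $f$, and the $e_j$ have a known density $\eta$. We write $\Phi^v(u)=\int e^{iux}v(x)dx$ for the Fourier transform of $v$, and $\Phi=\Phi^f$. Throughout, **$f$ and $\eta$ belong to $L_2$ and $\Phi^\eta$ has no zero**. The density $g=f\star\eta$ of the observations is then bounded by $\|f\|_2\|\eta\|_2$.

The loss of an estimator $f_n$ is its integrated square error
$$ISE(f_n,f)=\int(f_n(x)-f(x))^2dx,$$
and $MISE(f_n,f)$ is the expectation of this loss. Smoothness of $f$ will serve only to bound the bias. For that purpose, $W(r,L)$ is the Sobolev class of densities with $\int|\Phi(u)|^2|u|^{2r}du\le2\pi L$, and $S(\alpha,r,L)$ is the class of supersmooth densities with $\int|\Phi(u)|^2e^{2\alpha|u|^r}du\le2\pi L$.

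The noise is called polynomial if, for some $s>0$,
$$|\Phi^\eta(u)|\sim|u|^{-s}\quad\text{as }|u|\to\infty,\tag{1}$$
and exponential if, for some $\gamma,s>0$,
$$|\Phi^\eta(u)|\sim\exp(-\gamma|u|^s)\quad\text{as }|u|\to\infty.\tag{2}$$
Here $\sim$ means that the ratio tends to 1. The estimator with bandwidth $h>0$ is
$$f_n(x)=\frac1n\sum_{j=1}^nK_h^n(x-Y_j),\qquad \Phi^{K_h^n}(u)=\frac{I[|u|\le1/h]}{\Phi^\eta(u)}.\tag{3}$$

Rates of convergence in this model go back to Carroll and Hall (1988) and Fan (1991). Butucea (2004, Theorem 1) proved that the ISE of (3) is asymptotically normal for Sobolev densities and polynomial noise, when $h\to0$ and $nh^{2s+1}\to\infty$. Her proof applies the theorem of Hall (1984) on degenerate U-statistics, which itself rests on a martingale central limit theorem. It estimates three multiple integrals of fourth order in the kernel, besides the variance, and it uses Hölder regularity of $g$. Related test statistics are studied by Holzmann, Bissantz and Munk (2007), Butucea (2007), and Butucea, Matias and Pouet (2009). For exponential noise, Holzmann and Boysen (2006) found that the limit can be chi-squared.

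The ISE is, up to a constant, the squared norm of a mean of i.i.d. vectors in $L_2$. The role of the largest covariance eigenvalue for such statistics is well known; see Bai and Saranadasa (1996), Xu, Zhang and Wu (2014), and Peng and Schick (2018). Robins, Li, Tchetgen Tchetgen and van der Vaart (2016) also use operator-norm bounds for quadratic estimators. The method we follow is that of Stein (1972), in the characteristic function form of Tikhomirov (1980). Our identity (10) is a Stein coupling in the sense of Chen and Röllin (2010), and Döbler and Peccati (2019) apply Stein's method to general degenerate U-statistics. The idea of controlling a conditional variance, as in (8), is already in Hall (1984).

Our contribution is a shorter route through these ideas. We show that only three numbers matter: a bound $b$ on the squared norm of a summand, a bound $\lambda$ on its covariance operator, and one second moment $\tau$. The first two come directly from Plancherel's formula and the third from dominated convergence. We then remove a single observation. The variance bound needed for the main term also controls the Taylor remainder, through the Cauchy–Schwarz inequality. This replaces both Hall's theorem and the integrals needed to check its conditions.

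Section 2 contains the whole proof for polynomial noise. Section 3 treats the other frameworks of Butucea (2004), with one computation left to Section 4.

## 2 Results

We write $E$ and $V$ for expectation and variance, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of the real space $L_2$. Put
$$\xi_j=K_h^n(\cdot-Y_j),\qquad \mu=E[\xi_1],\qquad U_j=\xi_j-\mu,\qquad I_n=\|f_n-\mu\|^2=\frac1{n^2}\Big\|\sum_{j=1}^nU_j\Big\|^2.$$
The noise enters through the functions
$$w(u)=\frac{I[|u|\le1/h]}{|\Phi^\eta(u)|^2},\qquad M(x)=\frac1{2\pi}\int e^{iux}w(u)du.$$
Let $p$ be the density of $Y_1-Y_2$. It is the inverse Fourier transform of the integrable function $|\Phi^g|^2$. Hence $p$ is continuous and $0\le p\le p(0)=\|g\|^2$.

**Lemma 1** *For every $h>0$ the following hold.*

*1) $ISE(f_n,f)=I_n+\|\mu-f\|^2$ and $nE[I_n]=\|w\|_1/(2\pi)-\|\mu\|^2$, with $\|\mu\|\le\|f\|$.*

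*2) With $b=2\|w\|_1/\pi$ and $\lambda=\|g\|_\infty\|w\|_\infty$,*
$$\|U_1\|^2\le b\qquad\text{and}\qquad E\langle U_1,v\rangle^2\le\lambda\|v\|^2\quad\text{for all }v\in L_2.$$

*3) The number $\tau=E\langle U_1,U_2\rangle^2$ satisfies $0\le\int M^2p-\tau\le2\lambda\|f\|^2+\|f\|^4$.*

*Proof.* 1) The Fourier transform of $\xi_j$ is $e^{iuY_j}I[|u|\le1/h]/\Phi^\eta(u)$, so that of $\mu$ is $\Phi(u)I[|u|\le1/h]$. Thus $\|\mu\|\le\|f\|$. Moreover, $f_n-\mu$ and $\mu-f$ are orthogonal, because their transforms live on disjoint sets. Plancherel's formula gives
$$\langle\xi_j,\xi_l\rangle=M(Y_j-Y_l),\qquad\|\xi_j\|^2=\|w\|_1/(2\pi).$$
Finally, $nE[I_n]=E\|U_1\|^2=\|\xi_1\|^2-\|\mu\|^2$.

2) The norm of $\xi_1$ is not random, so $\|\mu\|\le\|\xi_1\|$ and $\|U_1\|\le2\|\xi_1\|$. The function $y\mapsto\langle K_h^n(\cdot-y),v\rangle$ is a convolution, and its Fourier transform has modulus $\sqrt w\,|\Phi^v|$. Therefore
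$$E\langle U_1,v\rangle^2\le\int\langle K_h^n(\cdot-y),v\rangle^2g(y)dy\le\frac{\|g\|_\infty}{2\pi}\int w|\Phi^v|^2\le\lambda\|v\|^2.$$

3) The four terms on the right of
$$M(Y_1-Y_2)=\langle U_1,U_2\rangle+\langle U_1,\mu\rangle+\langle\mu,U_2\rangle+\|\mu\|^2$$
are orthogonal random variables. Hence $\int M^2p=\tau+2E\langle U_1,\mu\rangle^2+\|\mu\|^4$, and we apply 1) and 2). □

**Theorem 1** *Let $f,\eta\in L_2$, and suppose that $\Phi^\eta$ has no zero and satisfies (1). If $h\to0$ and $nh\to\infty$ as $n\to\infty$, then*
$$\sqrt{\frac{\pi(4s+1)n^2h^{4s+1}}{2\|g\|^2}}\,\Big(ISE(f_n,f)-MISE(f_n,f)\Big)\to N(0,1)\quad\text{in law}.$$

This contains Theorem 1 of Butucea (2004), since Sobolev densities are in $L_2$ and $nh^{2s+1}\to\infty$ implies $nh\to\infty$. She already remarks, in her Section 3.1, that the weaker bandwidth condition is enough.

**Corollary 2** *Under the assumptions of Theorem 1,*
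$$E[I_n]\sim\frac1{\pi(2s+1)nh^{2s+1}},\qquad V[ISE(f_n,f)]=V[I_n]\sim\frac{2\|g\|^2}{\pi(4s+1)n^2h^{4s+1}}.$$
*If moreover $f\in W(r,L)$, then $MISE(f_n,f)\le Lh^{2r}+E[I_n]$.*

*Proof.* **Size of $b$, $\lambda$ and $\tau$.** The function $\Phi^\eta$ is continuous and has no zero, so (1) gives $|\Phi^\eta(u)|^{-2}\le C\max(1,|u|)^{2s}$. For $h\le1$, the functions $w_h(t)=h^{2s}w(t/h)$ are therefore bounded by $C$ and vanish outside $[-1,1]$. In particular,
$$\lambda=O(h^{-2s}),\qquad b=O(h^{-2s-1}).\tag{4}$$
By (1) and dominated convergence, $w_h\to|t|^{2s}I[|t|\le1]$ in $L_1$ and in $L_2$. The inverse Fourier transform of $w_h$ is $J_h(x)=h^{2s+1}M(hx)$. So $J_h$ converges in $L_2$ to a function $J$ with
$$\|J\|^2=\frac1{2\pi}\int_{-1}^1|t|^{4s}dt=\frac1{\pi(4s+1)}.$$
Since $J_h^2\to J^2$ in $L_1$ and $p$ is bounded and continuous,
$$h^{4s+1}\int M^2p=\int J_h^2(x)\,p(hx)\,dx\to\|J\|^2p(0).$$
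Part 3) of Lemma 1 and (4) now give
$$\tau\sim\frac{\|g\|^2}{\pi(4s+1)h^{4s+1}}.\tag{5}$$

**Asymptotic normality.** The remaining step involves only $b$, $\lambda$ and $\tau$. We state it here and prove it below.

**Proposition 1** *For each $n\ge2$, let $U_1,\dots,U_n$ be i.i.d. centred random elements of a real separable Hilbert space, whose law may depend on $n$. Suppose that*
$$\|U_1\|^2\le b,\qquad E\langle U_1,v\rangle^2\le\lambda\|v\|^2\ \text{ for all }v,\qquad\tau=E\langle U_1,U_2\rangle^2>0,$$
*and put*
$$\delta^2=\frac{b^2}{(n-1)\tau}+\frac{2\lambda^2}{\tau},\qquad T=\frac{\|U_1+\dots+U_n\|^2-nE\|U_1\|^2}{\sqrt{2n(n-1)\tau}}.$$
*If $\delta\to0$, then $T\to N(0,1)$ in law and $V[T]\to1$.*

In our model, (4) and (5) give $\delta^2=O\big((nh)^{-1}+h\big)\to0$. By part 1) of Lemma 1,
$$ISE(f_n,f)-MISE(f_n,f)=I_n-E[I_n]=\sqrt{2(n-1)\tau/n^3}\;T.\tag{6}$$
Together with (5), this proves Theorem 1 and the variance formula of Corollary 2.

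The formula for $E[I_n]$ follows from Lemma 1 and $h^{2s+1}\|w\|_1=\|w_h\|_1\to2/(2s+1)$. On $W(r,L)$, the squared bias is $\|\mu-f\|^2=(2\pi)^{-1}\int_{|u|>1/h}|\Phi|^2\le Lh^{2r}$. □

*Proof of Proposition 1.* We may assume $\delta\le1$. Put $m=n-1$, $\sigma^2=nm\tau/2$ and $S_k=U_1+\dots+U_k$. For a bounded symmetric operator $A$,
$$\langle AS_k,S_k\rangle=\sum_{j\le k}\langle AU_j,U_j\rangle+2\sum_{j<l\le k}\langle AU_j,U_l\rangle.\tag{7}$$
The terms of (7) are pairwise uncorrelated. Indeed, those of the first sum are independent. Those of the second sum are centred, and the product of one of them with any other term is linear in some $U_j$. We use (7) twice.

**The diagonal.** With $A$ the identity and $k=n$, we get $T=Z+\Delta$, where
$$Z=\frac1\sigma\sum_{j<l\le n}\langle U_j,U_l\rangle,\qquad E[Z^2]=1,\qquad E[\Delta^2]\le\frac{nb^2}{4\sigma^2}\le\delta^2.$$
Thus $V[T]=1+E[\Delta^2]\to1$, and it remains to show that $Z\to N(0,1)$.

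**The conditional variance.** Let $\Gamma$ be the covariance operator of $U_1$, and put $q(v)=\langle\Gamma v,v\rangle=E\langle U_1,v\rangle^2$. Then $E[q(U_1)]=\tau$ and $q(U_1)\le b^2$. Since $0\le\Gamma\le\lambda$, we have $\Gamma^3\le\lambda^2\Gamma$. Hence
$$E[q(U_1)^2]\le b^2\tau,\qquad E\langle\Gamma U_1,U_2\rangle^2=E\langle\Gamma^3U_1,U_1\rangle\le\lambda^2\tau.$$
By (7) with $A=\Gamma$ and $k=m$, the variable $Q=q(S_m)/(m\tau)$ satisfies
$$E[Q]=1,\qquad V[Q]\le\frac{mb^2\tau+2m^2\lambda^2\tau}{m^2\tau^2}=\delta^2.\tag{8}$$

**Removing one observation.** Write $Z=Z'+D$, where $D=\langle U_n,S_m\rangle/\sigma$ and $Z'$ depends only on $U_1,\dots,U_m$. Let $E'$ denote expectation given $U_1,\dots,U_m$. Then
$$E'[D]=0,\qquad\frac n2E'[D^2]=Q,\qquad|D|\le R:=\frac{\sqrt b\,\|S_m\|}{\sigma}.$$
The variable $R$ does not depend on $U_n$, and $E[R^2]\le mb^2/\sigma^2\le2\delta^2$. By (8) and the Cauchy–Schwarz inequality,
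$$E|D|\le2\delta,\qquad\frac n2E|D|^3\le E[RQ]\le\sqrt{2\delta^2(1+\delta^2)}\le2\delta.\tag{9}$$

Let $\varphi$ be a real or complex function with $|\varphi'|\le c_1$ and with $\varphi'$ Lipschitz of constant $c_2$. The variable $Z$ is symmetric in $U_1,\dots,U_n$. It is a sum over $nm/2$ pairs, and $D$ collects $m$ of them. Therefore
$$E[Z\varphi(Z)]=\frac n2E[D\varphi(Z'+D)].\tag{10}$$
Expand $\varphi(Z'+D)=\varphi(Z')+D\varphi'(Z')+\rho$, with $|\rho|\le c_2D^2/2$, and apply $E'$ in (10). The first term contributes 0, the second contributes $E[Q\varphi'(Z')]$, and the third at most $c_2\delta$ in modulus, by (9). Also,
$$\big|E[Q\varphi'(Z')]-E[\varphi'(Z)]\big|\le c_1E|Q-1|+c_2E|D|\le(c_1+2c_2)\delta.$$
Altogether,
$$\big|E[Z\varphi(Z)]-E[\varphi'(Z)]\big|\le(c_1+3c_2)\delta.\tag{11}$$

Take $\varphi(x)=e^{itx}$ and put $\psi(t)=E[e^{itZ}]$. Then (11) reads $|\psi'(t)+t\psi(t)|\le(|t|+3t^2)\delta$. Integrating the derivative of $e^{t^2/2}\psi(t)$ from 0 to $t$ gives
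$$|\psi(t)-e^{-t^2/2}|\le(t^2/2+|t|^3)\,\delta\to0.$$
Lévy's continuity theorem completes the proof. □

We end this section with three remarks, none of which is used above.

*Relation with Hall's theorem.* Hall's condition for the kernel $\langle x,y\rangle$ is that $\big(E\langle\Gamma U_1,U_2\rangle^2+n^{-1}E\langle U_1,U_2\rangle^4\big)/\tau^2\to0$. This ratio is at most $(\lambda^2+b^2/n)/\tau\le\delta^2$. So Proposition 1 is not a new limit theorem. For a reader willing to quote Hall's result, Lemma 1 reduces the verification of its condition to this one line.

*Speed of convergence.* Let $N$ be standard normal. For every 1-Lipschitz function $\ell$, the equation $\varphi'(x)-x\varphi(x)=\ell(x)-E[\ell(N)]$ has a solution with $c_1\le1$ and $c_2\le2$ (Chen, Goldstein and Shao, 2011, Lemma 2.4). Then (11) and $E|\Delta|\le\delta$ give $|E[\ell(T)]-E[\ell(N)]|\le8\delta$ when $\delta\le1$. Under the assumptions of Theorem 1, the variable $T$ in (6) is thus within Wasserstein distance $O(h^{1/2}+(nh)^{-1/2})$ of $N$.

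*Zeros of $\Phi^\eta$.* Their absence is implicit in Butucea (2004) and explicit in Butucea (2007). Theorem 1 in fact holds as soon as $1/\Phi^\eta$ is locally square integrable, which is what (3) needs to define an element of $L_2$. To see this, fix $u_0$ such that $|\Phi^\eta(u)|\ge|u|^{-s}/2$ for $|u|>u_0$, and split $I_n$ by Plancherel's formula. The frequencies $|u|\le u_0$ contribute a nonnegative variable of mean $O(1/n)$, which is negligible against $1/(nh^{2s+1/2})$. The proof above applies to the remaining part, with $I[u_0<|u|\le1/h]$ in place of $I[|u|\le1/h]$.

## 3 Other frameworks

### 3.1 Supersmooth densities and polynomial noise

Theorem 1 makes no use of the smoothness of $f$, so only the bias has to be reconsidered.

**Theorem 3** *Under the assumptions of Theorem 1, let $f\in S(\alpha,r,L)$ with $\alpha,r,L>0$. Then the normal limit of Theorem 1 and the two equivalents of Corollary 2 hold, and*
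$$MISE(f_n,f)\le L\exp\Big(-\frac{2\alpha}{h^r}\Big)+\frac{1+o(1)}{\pi(2s+1)nh^{2s+1}}.$$

*Proof.* It suffices to note that $\|\mu-f\|^2=(2\pi)^{-1}\int_{|u|>1/h}|\Phi|^2\le L\exp(-2\alpha/h^r)$. □

### 3.2 Square integrable densities and exponential noise

Put
$$v_n^2=\frac{\|g\|^2h^{s-1}}{2\pi\gamma s\,n^2}\exp\Big(\frac{4\gamma}{h^s}\Big).$$
Theorem 4 of Butucea (2004) asserts a normal limit with this normalization for every $s>0$, provided that $h\to0$ and $h^{s-1}e^{2\gamma/h^s}/n\to0$. Our method proves this for $s<1$. For $s\ge1$ the assertion is false, in line with the non-normal limit found by Holzmann and Boysen (2006).

**Theorem 4** *Let $f,\eta\in L_2$, suppose that $\Phi^\eta$ has no zero and satisfies (2), and let $h\to0$. Put $T_n=(ISE(f_n,f)-MISE(f_n,f))/v_n$.*

*1) If $s<1$ and $nh^{1-s}\to\infty$, then $T_n\to N(0,1)$ in law.*

*2) If $s\ge1$, then $T_n$ is bounded below by a constant for all large $n$, so it does not converge to $N(0,1)$.*

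*Proof.* Put $B=\exp(2\gamma/h^s)$. We use Lemma 2 below.

1) We have $\lambda=O(B)$ and $b=O(h^{s-1}B)$. By part 3) of Lemma 1, $\tau\sim\|g\|^2h^{s-1}B^2/(4\pi\gamma s)$. Hence $\delta^2=O(h^{s-1}/n+h^{1-s})\to0$ and $2(n-1)\tau/n^3\sim v_n^2$. Proposition 1 and (6) give the result.

2) Since $I_n\ge0$, part 1) of Lemma 1 gives
$$T_n\ge-\frac{E[I_n]}{v_n}\ge-\frac{\|w\|_1}{2\pi nv_n}=-\frac{h^{(s-1)/2}(1+o(1))}{\|g\|\sqrt{2\pi\gamma s}},$$
and the right-hand side is bounded when $s\ge1$. □

## 4 Auxiliary results

**Lemma 2** *Under the assumptions of Theorem 4, with $B=\exp(2\gamma/h^s)$,*
$$\|w\|_\infty=O(B),\qquad\int w^j\sim\frac{h^{s-1}B^j}{j\gamma s}\quad(j=1,2).$$
*If $s<1$, then also $\int M^2p\sim\|g\|^2h^{s-1}B^2/(4\pi\gamma s)$.*

*Proof.* The first claim follows from (2), because $\Phi^\eta$ is continuous and has no zero. The second is l'Hôpital's rule in the variable $1/h$. By Plancherel's formula, $\|M\|^2\sim h^{s-1}B^2/(4\pi\gamma s)$.

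Now let $s<1$. Put $\bar w(u)=e^{2\gamma|u|^s}I[|u|\le1/h]$, and let $\bar M$ be its inverse Fourier transform. By (2), for each $\epsilon>0$ there is $C_\epsilon$, independent of $h$, such that
$$|w(u)-\bar w(u)|\le\epsilon\,w(u)+C_\epsilon I[|u|\le C_\epsilon].$$
Since $\|w\|\to\infty$, this gives $\|M-\bar M\|=o(\|M\|)$.

The function $\bar w$ increases on $[0,1/h]$ and is bounded by $B$. Integration by parts therefore yields
$$|\bar M(x)|=\frac1\pi\Big|\int_0^{1/h}\bar w(u)\cos(ux)du\Big|\le\frac{2B}{\pi|x|}.$$
For each fixed $a>0$, it follows that $\int_{|x|>a}\bar M^2=O(B^2)=o(\|M\|^2)$, because $s<1$. Hence $\int_{|x|>a}M^2=o(\|M\|^2)$ as well, and the probability densities $M^2/\|M\|^2$ converge weakly to the Dirac mass at 0. As $p$ is bounded and continuous, $\int M^2p\sim p(0)\|M\|^2$. □

## References

Bai, Z. and Saranadasa, H. (1996). Effect of high dimension: by an example of a two sample problem, *Statist. Sinica*, 6, 311-329.

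Butucea, C. (2004). Asymptotic normality of the integrated square error of a density estimator in the convolution model, *SORT*, 28, 9-26.

Butucea, C. (2007). Goodness-of-fit testing and quadratic functional estimation from indirect observations, *Ann. Statist.*, 35, 1907-1930.

Butucea, C., Matias, C. and Pouet, C. (2009). Adaptive goodness-of-fit testing from indirect observations, *Ann. Inst. H. Poincaré Probab. Statist.*, 45, 352-372.

Carroll, R.J. and Hall, P. (1988). Optimal rates of convergence for deconvolving a density, *J. Amer. Statist. Assoc.*, 83, 1184-1186.

Chen, L.H.Y., Goldstein, L. and Shao, Q.-M. (2011). *Normal Approximation by Stein's Method*, Springer.

Chen, L.H.Y. and Röllin, A. (2010). Stein couplings for normal approximation, arXiv:1003.6039.

Döbler, C. and Peccati, G. (2019). Quantitative CLTs for symmetric U-statistics using contractions, *Electron. J. Probab.*, 24; arXiv:1802.00394.

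Fan, J. (1991). Global behavior of deconvolution kernel estimates, *Statist. Sinica*, 1, 541-551.

Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators, *J. Multivariate Anal.*, 14, 1-16.

Holzmann, H., Bissantz, N. and Munk, A. (2007). Density testing in a contaminated sample, *J. Multivariate Anal.*, 98, 57-75.

Holzmann, H. and Boysen, L. (2006). Integrated square error asymptotics for supersmooth deconvolution, *Scand. J. Statist.*, 33, 849-860.

Peng, H. and Schick, A. (2018). Asymptotic normality of quadratic forms with random vectors of increasing dimension, *J. Multivariate Anal.*, 164, 22-39.

Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2016). Asymptotic normality of quadratic estimators, *Stochastic Process. Appl.*, 126, 3733-3759.

Stein, C. (1972). A bound for the error in the normal approximation to the distribution of a sum of dependent random variables, *Proc. Sixth Berkeley Symp. Math. Statist. Probab.*, 2, 583-602.

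Tikhomirov, A.N. (1980). On the convergence rate in the central limit theorem for weakly dependent random variables, *Theory Probab. Appl.*, 25, 790-809.

Xu, M., Zhang, D. and Wu, W.B. (2014). $L^2$ asymptotics for high-dimensional data, arXiv:1405.7244.
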